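# Recanting Forks and the Limits of Mediation Analysis with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser (2013) showed that experiments identify the natural effect along a set of paths exactly when there is no recanting district. We determine how much further one can go by changing the definition of the effect. We work with finite-state functional causal models, a single outcome, and the mean difference scale. We require only that the effects along a set of paths and its complement sum to the total effect, and that each vanishes when no individual's structural equations connect treatment to outcome along its paths.

An experimentally identified measure with these properties exists if and only if the diagram has no *recanting fork*. When there is no fork, we construct a measure that extends both the natural effect and the product method. When there is one, two strictly positive binary models agree on every experiment, yet transmit a total effect arbitrarily close to 1 along different paths.

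We also show that going beyond the recanting district criterion has a cost for measures that average individual effects. In an unconfounded cross-lagged design with $k\ge2$ waves and a binary outcome, the smallest worst-case magnitude of such a measure of the effect through the last mediator lies between $2^{k-2}-o(1)$ and $2^k-1$ as the number of intermediate states grows.

---

A treatment for HIV may cause toxicity, which harms the patient directly and also lowers adherence. An investigator would like to say how much of the total effect is due to each mechanism. The natural path-specific effects of Pearl (2001) express this question, but they are not identified, because toxicity is a recanting witness (Avin, Shpitser, & Pearl, 2005). The recanting district criterion of Shpitser (2013) describes all such failures in longitudinal studies with unobserved confounding.

That criterion concerns one definition of the effect, and much later work changes the definition. Randomized interventional effects (VanderWeele, Vansteelandt, & Robins, 2014) remain identified with a recanting witness, but they can be nonzero when no individual has a mediated effect (Miles, 2023). Recanting twin effects (Díaz, 2024; Vo, Williams, Liu, Rudolph, & Díaz, 2026) satisfy path-specific null criteria. They were developed for one intermediate confounder and one mediator, possibly vector valued, without unobserved confounding, and their decomposition leaves a remainder. They can also differ in sign from natural effects (Le, Tu, Ngo, & Vo, 2026; Levis & Bonvini, 2026). These results assess particular proposals. Ghassami (2026) rules out every observed-data functional for a different problem, in which it is unknown whether a variable is a confounder or a mediator.

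This paper has two aims. The first is a complete graphical criterion for the existence of *any* identified decomposition that meets structural null conditions. The criterion allows arbitrary diagrams, repeated treatments, and unobserved confounders. The second is a lower bound on what such a decomposition must give up where the recanting district criterion fails.

We first state the null conditions. We then give two examples and the general criterion, followed by the lower bounds. All proofs are in the supplement.

## Mediation Measures and Null Conditions

Let $\mathcal G$ be an acyclic directed mixed graph with nodes $V$, treatments $A$, and a real-valued outcome $Y\notin A$. Every variable has a fixed finite state space with at least two values. The active and baseline treatments $a,a'$ differ in each coordinate.

In a *functional model*, $X_v=f_v(X_{Pa(v)})$ for each node $v$. The random functions $f_v$ are determined by mutually independent unobserved variables, and two nodes may share such a variable only if a bidirected arrow joins them. A realization $f=(f_v)$ is an *individual*. A quantity is *experimentally identified* if it is determined by the collection $P_*$ of all interventional distributions. The total effect is
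$$\mathrm{TE}=E[Y(a)-Y(a')].$$

A *proper causal path* is a directed path from a treatment to $Y$ that meets no other treatment. Let $\pi$ be a set of such paths. An arrow $v\to w$ is *active* for an individual if $f_w$ depends on $x_v$ for some values of its other arguments. A path is active if all its arrows are.

**Definition 1 (valid measure).** A real function $\Phi$ of the model is a *valid measure* for $\pi$ if:

- **(N1)** $\Phi=0$ whenever, almost surely, no path in $\pi$ is active.
- **(N2)** $\mathrm{TE}-\Phi=0$ whenever, almost surely, no proper causal path outside $\pi$ is active.

It is an *average of individual effects* if $\Phi=E[\varphi(f)]$ for a fixed function $\varphi$.

These conditions are deliberately weak. Unlike the sharp null criterion of Miles (2023), they impose nothing merely because two nested counterfactuals coincide. This strengthens our impossibility results. It also limits our positive result: we do not claim that the measure we construct meets that stronger criterion, or that it has the sign of an unidentified natural effect.

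## Path-Specific Mediation Beyond the Recanting District Criterion

### Two Examples

Consider the arrows $A\to L$, $L\to Y$, $L\to M$ and $M\to Y$, where $L$ is toxicity and $M$ is adherence. Neither of the two paths has an identified natural effect.

First suppose that unobserved health status confounds toxicity and the outcome, so that $L\leftrightarrow Y$. Fix a reference toxicity $l^*$, and assign to $A\to L\to Y$ the individual effect
$$Y\big(L(a),M(l^*)\big)-Y\big(L(a'),M(l^*)\big).$$
Assign the rest of $Y(a)-Y(a')$ to $A\to L\to M\to Y$. Each part vanishes if any arrow of its path is inactive. Under positivity, the first part has mean
$$\sum_{l,m}p(m\mid l^*)\,\big\{E[Y\mid a,l,m]\,p(l\mid a)-E[Y\mid a',l,m]\,p(l\mid a')\big\}.$$
So a valid identified measure exists.

Now suppose instead that $M\leftrightarrow Y$. Let $U$ be an unobserved fair bit, and compare two models:
$$\text{Model 1:}\quad L=A,\quad M=L\oplus U,\quad Y=M\oplus U;$$
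$$\text{Model 2:}\quad L=A,\quad M=U,\quad Y=L\oplus M\oplus U.$$
They have the same $P_*$, and $\mathrm{TE}=1$ in both. The only active path passes through $M$ in Model 1 and avoids $M$ in Model 2. A valid measure of the effect through $M$ must equal 1 in the first and 0 in the second, so it cannot be identified.

### The General Criterion

Let $V^*$ consist of $Y$ and all nodes with a directed path to $Y$ that contains no treatment. Throughout, a *district* is a bidirected-connected component of the induced graph $\mathcal G_{V^*}$.

A district $D$ is *recanting* if a path in $\pi$ and a proper causal path outside $\pi$ start at the same treatment and both have their second node in $D$ (Shpitser, 2013). Both examples have a recanting district. They differ in what happens where the paths separate.

**Definition 2 (recanting fork).** Two proper causal paths form a *fork at $v$* if:

1. they coincide from their treatment up to $v$, which may be the treatment itself;
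2. they leave $v$ by different arrows $v\to z_1$ and $v\to z_2$;
3. they coincide from the first node at which they meet again.

The fork is *confounded* if $z_1$ and $z_2$ lie in the same district. It is *recanting* for $\pi$ if it is confounded and exactly one of its paths is in $\pi$.

Every recanting fork gives a recanting district. The first example shows that the converse fails.

**Theorem 1 (recanting fork criterion).** *An experimentally identified valid measure for $\pi$ exists if and only if there is no recanting fork for $\pi$.*

*If there is a recanting fork, then for every $\delta>0$ there are two binary models with strictly positive observed distributions, the same $P_*$, and $\mathrm{TE}>1-\delta$, each having a single active proper causal path. This path is in $\pi$ in one model and outside $\pi$ in the other.*

Hence any functional of $P_*$ violates (N1) or (N2) in one of these two models by at least half the total effect.

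Both failures in Figure 5 of Shpitser (2013) are of this kind. In part (a), the paths $A_1\to M_2\to Y$ and $A_1\to L_2\to Y$ form a recanting fork. In part (b), $A_0\to M_1\to Y$ and $A_0\to M_1\to L_2\to Y$ do. No valid redefinition repairs either example.

### The Finest Decomposition of the Total Effect

Join two proper causal paths when they form a confounded fork, and call the connected components *blocks*. A set $\pi$ has no recanting fork exactly when it is a union of blocks. By Theorem 1, no valid identified measure can split a block. The next result shows that all blocks can be separated at once.

**Theorem 2 (block decomposition).** *There are explicit individual effects $\varphi_B$, one for each block $B$, with the following properties.*

*(a) For every individual, $\sum_B\varphi_B=Y(a)-Y(a')$, and $\varphi_B=0$ unless some path in $B$ is active.*

*(b) Each $E[\varphi_B]$ is experimentally identified. If $p(y\mid do(a))$ is identifiable in $\mathcal G$ from positive observed distributions, then so is each $E[\varphi_B]$.*

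*(c) Applied to linear structural equations, the construction gives the product method. That is, $\varphi_B$ is the sum over paths in $B$ of the product of their coefficients, each multiplied by the change in its treatment.*

*(d) If $\pi$ has no recanting district, an ordering used in the construction can be chosen so that $\sum_{B\subseteq\pi}\varphi_B$ is the natural $\pi$-specific effect for every individual.*

## The Cost of Averaging Individual Effects

A natural effect has the form $E[\tilde Y-Y(a')]$, where $\tilde Y$ is a possible outcome for the individual. This feature cannot be kept beyond the recanting district criterion, however $\tilde Y$ is defined as a function of the individual.

**Theorem 3.** *Let all variables be binary. There is an experimentally identified valid measure $E[\varphi(f)]$ for $\pi$ with $0\le Y(a')+\varphi(f)\le1$ for every individual if and only if $\pi$ has no recanting district.*

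The departure from the range of the outcome can be exponentially large. Let $\mathcal G_k$ be the cross-lagged diagram
$$A\to\{L_1,M_1\}\to\{L_2,M_2\}\to\cdots\to\{L_k,M_k\}\to Y.$$
It has all arrows between consecutive layers and no bidirected arrows. Let $A$ and $Y$ be binary, with $a=1$ and $a'=0$, and let every other variable have $N$ states. Let $\pi_k$ be the set of paths through $M_k$.

Define $\Lambda(k,N)$ as the infimum of $\sup_{\text{models}}|\Phi|$ over the experimentally identified valid measures for $\pi_k$ that are averages of individual effects.

**Theorem 4 (exponential lower bound).** *For integers $k\ge2$, $n\ge1$ and $N\ge24n^2+9$,*
$$\frac{2^{k-2}}{(1+2/n)^{4k-2}}\;\le\;\Lambda(k,N)\;\le\;2^k-1 .$$
*Every such measure has magnitude at least the lower bound in some model with $\mathrm{TE}=0$. The construction of Theorem 2 achieves the upper bound.*

The lower bound is exponential in $k$ for a fixed, though large, number of states ($n=11$ suffices). As $N\to\infty$, the two bounds are within a factor of four.

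The averaging assumption is necessary. Truncating a valid measure to $[-1,1]$ preserves validity and identification, but the result is generally no longer an average of individual effects.

## Conclusions

Path-specific questions fall into three classes. Without a recanting district, the natural effect is experimentally identified. With a recanting district but no recanting fork, the total effect still has an exact identified decomposition that respects inactive paths. Its individual effects, however, cannot in general be changes from baseline to a possible outcome, and they may have to be exponentially large. With a recanting fork, experiments cannot always distinguish complete mediation from no mediation, so no valid measure is identified.

## References

Avin, C., Shpitser, I., & Pearl, J. (2005). Identifiability of path-specific effects. *IJCAI*.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *JRSS B*. arXiv:2205.08000.

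Ghassami, A. (2026). Model-robust direct effect under confounder-mediator ambiguity. arXiv:2604.08978.

Huang, Y., & Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Le, T. T. K., Tu, P. H. T., Ngo, N. L., & Vo, T.-T. (2026). On the magnitude, sign and ranking of recanting-twin path-specific effects. arXiv:2607.25709.

Levis, A. W., & Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C. H. (2023). On the causal interpretation of randomized interventional indirect effects. *JRSS B*. arXiv:2203.00245.

Pearl, J. (2001). Direct and indirect effects. *UAI*.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*. arXiv:1205.0241.

Shpitser, I., & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

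Shpitser, I., & Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*.

Tian, J., & Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

VanderWeele, T. J. (2014). A unification of mediation and interaction: A 4-way decomposition. *Epidemiology*.

VanderWeele, T. J., Vansteelandt, S., & Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology*.

Vo, T.-T., Williams, N., Liu, R., Rudolph, K. E., & Díaz, I. (2026). Recanting twins: Addressing intermediate confounding in mediation analysis. *Statistics in Medicine*.

---

# Supplement

## Overview

We first define the effects $\varphi_B$. We then prove Theorem 2, which gives the soundness half of Theorem 1, followed by the completeness half and Theorems 3 and 4.

Several tools come from earlier work. We use edge interventions (Shpitser & Tchetgen Tchetgen, 2016) and the district factorization (Tian & Pearl, 2002). Our mixed differences are a form of Möbius inversion, and related interaction contrasts appear in VanderWeele (2014). Parity counterexamples follow Shpitser and Pearl (2006) and Shpitser (2013). The lower bound uses the classical description of permutation-invariant tensors by set partitions.

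### A General Definition of Block Effects

A *link* $(v,D)$ is the nonempty set of arrows from a node $v\in V^*\cup A$ into a district $D$ that does not contain $v$. Number all links out of treatments $1,\dots,d_0$. For each $v\in V^*\setminus\{Y\}$, number its links $1,\dots,d_v$ and fix a reference value $x_v^*$.

A *setting* $j$ consists of integers $0\le j_0\le d_0$ and $0\le j_v\le d_v$. It opens the first $j_0$ treatment links and the first $j_v$ links of each $v$, and it closes the rest. Arrows within a district are always open.

An open treatment arrow carries the active value, and a closed one carries the baseline value. Any other arrow out of $v$ carries the current value of $v$ if open, and $x_v^*$ if closed. Solving the equations of $V^*$ with these inputs gives an outcome $Y[j]$.

For each coordinate $v$, including $0$, put $\nabla_vF(j)=F(j)-F(j-e_v)$, where $F$ is zero if a coordinate is negative. For $j_0\ge1$, define
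$$\Delta(j)=\Big(\nabla_0\prod_{v\in V^*\setminus\{Y\}}\nabla_v\Big)Y[j].$$
Telescoping in every coordinate gives
$$\sum_{j:\,j_0\ge1}\Delta(j)=Y(a)-Y(a').\tag{1}$$

A proper causal path *follows* $j$ if its first arrow is in treatment link $j_0$, and each later arrow $v\to w$ satisfies the following:

- if $j_v\ge1$, the arrow is in link $j_v$ of $v$;
- if $j_v=0$, the arrow stays in the district of $v$.

Define
$$\varphi_B=\sum_{j:\ \text{some path in }B\text{ follows }j}\Delta(j).\tag{2}$$

### The Soundness Proof

**Lemma 1.** *Any two proper causal paths $\gamma,\gamma'$ from the same treatment are connected by a sequence of forks, each branching along one arrow of $\gamma$ and one arrow of $\gamma'$. In particular, all paths that follow a given setting lie in one block.*

*Proof.* By acyclicity, the common nodes occur in the same order on both paths. Cut both paths at these nodes. Replace the segments of $\gamma$ by the corresponding segments of $\gamma'$, one at a time. Each intermediate result is a proper causal path, and each replacement that changes the path gives a fork.

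If both paths follow $j$, their arrows out of any common node enter the same district. All of these forks are then confounded. ∎

**Lemma 2.** *If $\Delta(j)\ne0$ for an individual, then some path that follows $j$ is active for that individual.*

*Proof.* Let $R\subseteq V^*$ consist of $Y$ and all nodes that reach $Y$ along arrows that are both active and open at $j$. We claim that for every coordinate $v$ with $j_v\ge1$, including $v=0$, link $j_v$ contains an active arrow into $R$.

Suppose not. Take any setting $j'\le j$ with $j'_v=j_v$, and compare it with $j'-e_v$. We show in topological order that each $w\in R$ has the same value under both.

An active arrow $u\to w$ is not in the link being changed, so it has the same status under both settings. If it is closed, or if $u$ is a treatment, it carries the same constant. Otherwise it is also open at $j$, so $u\in R$, and it carries the same value by induction. Inactive arrows do not affect $f_w$.

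Thus $Y[j']=Y[j'-e_v]$ for all such $j'$. This forces $\Delta(j)=0$ and proves the claim.

Now start with an active arrow from treatment link $j_0$ into $R$. On reaching $v\in R\setminus\{Y\}$, continue as follows. If $j_v\ge1$, take the arrow supplied by the claim. If $j_v=0$, all links of $v$ are closed, so the definition of $R$ supplies an active arrow into $R$ within the district of $v$. By acyclicity this walk ends at $Y$. It is active and follows $j$. ∎

*Proof of Theorem 2.*

(a) By Lemmas 1 and 2, every nonzero term of (1) occurs in exactly one of the sums (2), and the corresponding block contains an active path.

(b) Fix $j$ and a configuration $x$ of $V^*$. The equations at setting $j$ have solution $x$ exactly when each equation holds at $x$. All arrows from one outside parent into a district $D$ carry the same value, because they form one link. Write $x^{j,D}$ for these values. The functions in different districts are mutually independent, so
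$$E\,Y[j]=\sum_x x_Y\prod_D p\big(x_D\mid do(X_{Pa(D)\setminus D}=x^{j,D})\big).\tag{3}$$
Each $E[\varphi_B]$ is a fixed linear combination of these quantities.

For observational data, we use the fact that $p(y\mid do(a))$ is identifiable in $\mathcal G$ from positive observed distributions if and only if every district factor in (3) is (Huang & Valtorta, 2006; Shpitser & Pearl, 2006).

(c) For a path $\gamma$, let $\lambda_\gamma$ be its coefficient product times the change in its treatment. Let $i_0$ be the number of its treatment link. For an interior node $v$ of $\gamma$, let $i_v$ be the number of the link that $\gamma$ uses at $v$, or $0$ if it stays in the district. For nodes off $\gamma$, put $i_v=0$.

With linear equations, $\nabla_0Y[j]$ is the sum over $\gamma$ of
$$\lambda_\gamma\,1[j_0=i_0]\prod_v1[j_v\ge i_v].$$
Applying $\nabla_v$ turns $1[j_v\ge i_v]$ into $1[j_v=i_v]$. So $\lambda_\gamma$ appears only in $\Delta(i)$, and $\gamma$ follows $i$.

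(d) Without a recanting district, $\pi$ is the set of all proper causal paths that begin in certain treatment links. Number these links $1,\dots,r$. By Lemmas 1 and 2,
$$\sum_{B\subseteq\pi}\varphi_B=\sum_{j:\,1\le j_0\le r}\Delta(j).$$
This telescopes to $Y[j]-Y(a')$, where $j_0=r$ and all non-treatment links are open. That outcome sends the active treatment along exactly the paths in $\pi$, so it is the natural path-specific counterfactual. ∎

If $\pi$ has no recanting fork, it is a union of blocks. By (a) and (b), the measure $\sum_{B\subseteq\pi}E[\varphi_B]$ is valid and experimentally identified. This proves soundness in Theorem 1.

### The Completeness Proof

Let $\gamma_1\in\pi$ and $\gamma_2\notin\pi$ form a recanting fork at $v$, with branching arrows $v\to z_1$ and $v\to z_2$. Let $A_s$ be their treatment. We begin with binary variables, coding active treatment as 1.

For each $u\in(V^*\cup\{A_s\})\setminus\{Y,v\}$, choose a child $c(u)\in V^*$. If $u$ lies on either path, choose its successor there. This is unambiguous by Definition 2. For $i=1,2$, let $c_i$ extend $c$ by $c_i(v)=z_i$.

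Give each bidirected arrow $e$ of $\mathcal G_{V^*}$ a fair bit $U_e$. Give each $w\in V^*$ a Bernoulli($\epsilon$) bit $\eta_w$, where $0<\epsilon<1/2$. Let the nodes outside $V^*$ be fair bits, and take all these bits to be independent. Model $i$ has equations
$$X_w=\bigoplus_{u:\,c_i(u)=w}X_u\ \oplus\ \bigoplus_{e\ni w}U_e\ \oplus\ \eta_w,\qquad w\in V^*.\tag{4}$$
The bits $\eta_w$ make the observed distribution strictly positive.

**Lemma 3.** *In model $i$, the only active proper causal path is $\gamma_i$, and $\mathrm{TE}=(1-2\epsilon)^{|V^*|}$.*

*Proof.* The active arrows are exactly $u\to c_i(u)$. They form a tree directed toward $Y$, in which the path from $A_s$ is $\gamma_i$. When we substitute along the tree, each $U_e$ occurs twice and each $\eta_w$ occurs once. Thus, under any intervention on the treatments,
$$Y=A_s\oplus\bigoplus_{w\in V^*}\eta_w.$$
The formula for $\mathrm{TE}$ follows. ∎

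**Lemma 4.** *The two models have the same $P_*$.*

*Proof.* Choose a bidirected path from $z_1$ to $z_2$ in $\mathcal G_{V^*}$. Fix an intervention and a full configuration $x$ consistent with it. The probability of $x$ is the probability that all equations not removed by the intervention hold at $x$.

Replace $U_e$ by $U_e\oplus x_v$ for every $e$ on the chosen path. Since $x$ is fixed, this preserves the distribution of the unobserved bits. At interior nodes of the path the two changes cancel. At $z_1$ and $z_2$, the right side of (4) changes by $x_v$.

The substitution therefore turns each equation of model 1, evaluated at $x$, into the corresponding equation of model 2. So the two probabilities agree. ∎

Taking $\epsilon$ small gives the second assertion of Theorem 1. A valid measure equals $\mathrm{TE}>0$ in model 1 and $0$ in model 2, so it is not experimentally identified.

For larger state spaces, split the states of each variable into two nonempty groups labeled 0 and 1. Put each active treatment value in group 1 and each baseline value in group 0. Let group 1 of $Y$ consist of its largest value. Each node reads the labels of its parents, computes its own label as above, and draws a uniform state with that label. Positivity, the active paths, and the equality of $P_*$ are preserved, and $\mathrm{TE}$ remains positive. This completes the proof of Theorem 1. ∎

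### Remaining Proofs

*Proof of Theorem 3.* Without a recanting district, the natural effect works by Theorem 2.

Suppose there is a recanting district and a measure as in the statement. Apply Lemma 1 to the two paths that make the district recanting. Some fork in the resulting sequence has exactly one path in $\pi$. If it branched at the treatment it would be confounded, which contradicts Theorem 1. So it branches at some $v\in V^*$ and rejoins at some $w$.

Consider the following individuals:

- The treatments and all nodes off the fork have constant mechanisms.
- Node $v$ applies a function $s:\{0,1\}\to\{0,1\}$ to its predecessor.
- Node $w$ applies a Boolean function $g(x_1,x_2)$. Here $x_1$ comes from the path in $\pi$ and $x_2$ from the other path.
- All remaining nodes copy their predecessor.

Put $\psi(s,g)=Y(a')+\varphi\in[0,1]$. If either $s$ or $g$ is randomized, $P_*$ depends only on its pointwise mean. Identification therefore gives
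$$g_1+g_2=g_3+g_4\ \Longrightarrow\ \psi(s,g_1)+\psi(s,g_2)=\psi(s,g_3)+\psi(s,g_4),\tag{5}$$
and the same implication holds in $s$.

Write $\xi=(s(1),s(0))$. If $g$ depends on at most one argument, (N1) and (N2) give $\psi(s,g)=g(\xi)$. Take $g_i=1[x_i=\xi_i]$ for $i=1,2$, and let $h=g_1g_2$. Applying (5) to $g_1+g_2=h+\max(g_1,g_2)$ and using $\psi\le1$ gives $\psi(s,h)=1$.

If $g(\xi)=1$, apply (5) to $g+0=h+(g-h)$ to get $\psi(s,g)=1$. If $g(\xi)=0$, apply it to $g+(1-g)=0+1$ to get $\psi(s,g)=0$. Hence $\psi(s,g)=g(s(1),s(0))$ for every $g$.

Now take $g=x_1\oplus x_2$. Then $\psi=1$ for both bijections $s$, and $\psi=0$ for both constants. The two pairs of functions have the same sum, which contradicts (5) in $s$. ∎

*Proof of the lower bound in Theorem 4.* Let $\Phi=E[\varphi(f)]$ be valid and experimentally identified. Let $b$ be the supremum of $|\Phi|$ over models with $\mathrm{TE}=0$. Fix the mechanism of $A$.

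**Step 1: the form of the measure.** In $\mathcal G_k$, the collection $P_*$ is determined by the conditional probability tables of the intermediate nodes, together with $r(l,m)=p(Y=1\mid l,m)$. So $\Phi$ is a function of these tables.

Mixing the mechanism of one node shows that $\Phi$ is affine in each table separately. By (N1), it vanishes when $r=0$. In any other table, the constant 1 can be written as a row sum. Thus $\Phi$ is the restriction of a multilinear form in the tables.

Average this form over independent permutations of the states of each intermediate variable, and call the result $F$. Relabeling preserves active paths and total effects. So $F$ is valid, and $|F|\le b$ on models with $\mathrm{TE}=0$.

In a monomial of $F$, each intermediate variable has one index in its own table and one in the table of each child. The coefficient depends on these indices only through which of them are equal. By inclusion–exclusion, every function of such equality patterns is a linear combination of products of Kronecker deltas. Hence
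$$F=\sum_{\alpha,\beta\in\{0,1\}}\sum_\kappa c(\alpha,\beta,\kappa)\,W_{\alpha,\beta,\kappa}.\tag{6}$$

Here $W_{\alpha,\beta,\kappa}$ is the multilinear form giving the mean outcome in a modified network. In that network, $L_1$ receives treatment $\alpha$ and $M_1$ receives treatment $\beta$. The index $\kappa$ specifies which arrows out of intermediate nodes carry a uniform random state instead of the value of their source. When both arrows out of a node are replaced, $\kappa$ also specifies whether the two draws are equal or independent.

Identity (6) also holds for signed tables.

**Step 2: making random states act as zero.** Identify nine of the $N$ states with $\mathcal Z=\mathbb F_3^2$. For each of the eight nonzero $z\in\mathcal Z$, form a group consisting of $z$ and $3n^2$ states outside $\mathcal Z$, with different groups disjoint. Assign weights within each group as follows.

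| States | $\theta_1$ | $\theta_2$ |
|---|---|---|
| $z$ itself | $1$ | $1$ |
| $n^2$ states | $1/n$ | $-1/n$ |
| $n^2+n$ states | $-1/n$ | $0$ |
| $n^2-n$ states | $0$ | $1/n$ |

In each group, $\sum\theta_1=\sum\theta_2=\sum\theta_1\theta_2=0$. For $x$ in the group of $z$, define a signed distribution on $\mathcal Z$ by
$$T_i(x)=\delta_0+\theta_i(x)(\delta_z-\delta_0).$$
For all other states, put $T_i(x)=\delta_0$. Then $T_i(z)=\delta_z$ on $\mathcal Z$, and
$$\frac1N\sum_xT_i(x)=\delta_0,\qquad\frac1N\sum_xT_1(x)\otimes T_2(x)=\delta_0\otimes\delta_0.\tag{7}$$

We can also write
$$T_i=(1+1/n)\,T_i^+-(1/n)\,T_i^-,\tag{8}$$
where $T_i^\pm$ are probability kernels that fix every point of $\mathcal Z$. To do so, take $T_i^\pm(x)=T_i(x)$ wherever this is nonnegative. Elsewhere take $T_i^+(x)=\delta_0$ and $T_i^-(x)=\delta_z$.

**Step 3: a family of models.** Let $H=(H_1,\dots,H_{k-1})$ be $2\times2$ matrices with entries in $\{0,1\}$. Write $X_t$ for the matrix over $\mathbb F_3$ with rows $L_t$ and $M_t$. Consider the system
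$$L_1=(2A-1,\,0),\qquad M_1=(0,1),\qquad X_{t+1}=H_tX_t,\qquad r=\tfrac12(1+\det X_k),$$
where the determinant is represented in $\{-1,0,1\}$. Its total effect is $\prod_t\det H_t$.

Extend this system to signed tables on all $N$ states. The nodes $L_2,\dots,L_k,Y$ read each parent through $T_1$, and $M_2,\dots,M_k$ read each parent through $T_2$. Let $F(H)$ be the value of $F$ on these tables.

Expand (8) on each of the $4k-2$ arrows concerned. This writes $F(H)$ as a combination of values of $F$ on genuine models. The weights sum to 1, and their absolute values sum to $(1+2/n)^{4k-2}$.

In each of these genuine models, a node applies private random maps that fix $\mathcal Z$ to its inputs, and then applies its original equation. So the total effect is still $\prod_t\det H_t$. The arrow $A\to M_1$ is inactive, as is every arrow with a zero entry in $H$.

Three consequences follow. Write $I$ for the identity matrix, $S$ for the swap matrix, and $J$ for the all-ones matrix.

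1. Since $\det J=0$, we have $|F(J,\dots,J)|\le b\,(1+2/n)^{4k-2}$.
2. By (N1), $F(0,\dots,0)=0$.
3. If each $H_t\in\{I,S\}$, only one proper causal path can be active. It passes through $M_k$ exactly when the number of swaps is odd. Validity gives $F(H)=-1$ in that case and $F(H)=0$ otherwise.

**Step 4: the determinant identity.** By (7), a replaced arrow in (6) acts on our signed tables as if it carried zero. An intact arrow carries a state of $\mathcal Z$ unchanged. Therefore
$$W_{\alpha,\beta,\kappa}(H)=\frac12+\frac{\chi(2\alpha-1)}2\prod_{t=1}^{k-1}\det(H_t\circ K_t).$$
Here $K_t$ is the 0–1 matrix of intact arrows between waves $t$ and $t+1$, and $\circ$ is the entrywise product. The factor $\chi$ indicates that both arrows into $Y$ are intact. Each determinant lies in $\{-1,0,1\}$, so this formula holds over the reals.

For every $K$,
$$\det(J\circ K)=\det(I\circ K)+\det(S\circ K).$$
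By consequence 2, the constant terms in (6) sum to zero. Expanding each factor and using consequence 3 gives
$$F(J,\dots,J)=\sum_{H\in\{I,S\}^{k-1}}F(H)=-2^{k-2}.$$
Consequence 1 now gives $b\ge2^{k-2}(1+2/n)^{-(4k-2)}$. The models with zero total effect form a compact set on which $\Phi$ is continuous, so $b$ is attained. ∎

*Proof of the upper bound in Theorem 4.* In $\mathcal G_k$, each link is one arrow and each block is one path. At $A$ and at each node before wave $k$, number the arrow to the next $M$ first and the arrow to the next $L$ second.

Let $\mathsf C_v$ be the operation of closing the arrow from $v$ to the next $L$. Let $\mathsf Z_v$ close all arrows out of $v$.

For a path $A\to v_1\to\cdots\to v_k\to Y$, the coordinates of (2) off the path telescope, leaving those links open. What remains is the treatment difference, composed with one factor at each $v_t$:

- $\mathsf C_{v_t}-\mathsf Z_{v_t}$ if the path continues to $M_{t+1}$;
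- $1-\mathsf C_{v_t}$ if it continues to $L_{t+1}$;
- $1-\mathsf Z_{v_k}$ if $t=k$.

We may delete the terms $\mathsf Z_{v_t}$ in the order $t=k,\dots,1$. Once all arrows out of $v_t$ are closed, its inputs cannot affect $Y$. The preceding factor is a difference in one such input, so it annihilates the term.

Let $\mu_t$ be the sum of the resulting operators over paths from $A$ to $M_t$. Let $\tau$ be the full difference between $a$ and $a'$. The two possible factors at each node now sum to 1, so the sum over paths from $A$ to $L_t$ is $\tau-\mu_t$. Hence
$$\mu_{t+1}=\mu_t\,\mathsf C_{M_t}+(\tau-\mu_t)\,\mathsf C_{L_t}.$$

Both $\mu_1$ and $\tau$ are single differences of two outcomes. By induction, $\mu_t$ is a signed sum of at most $2^t-1$ such differences. The individual effect along $\pi_k$ is $\mu_kY$. Since $Y$ is binary, its magnitude is at most $2^k-1$. ∎
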